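\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\Th}{\mathfrak{T}}
\newcommand{\lnc}{\mathcal{L}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\inn}[1]{\langle#1\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Generalization Bounds for Multi-class Classification\\ without Worst-case Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lei, Dogan, Zhou and Kloft proved a multi-class generalization bound for arbitrary regularizers and $\ell_\infty$-Lipschitz losses. It is stated in terms of a \emph{worst-case} Rademacher complexity, in which a few atypical training inputs may be repeated until they fill the sample. We replace this quantity by a \emph{thinned} Rademacher complexity, in which every input has the same weight in mean square. The new complexity is never larger, up to a constant, and can be smaller by a power of the sample size. The accompanying logarithmic factor does not increase for $K$-convex regularizers. For arbitrary hypothesis classes with $c$ labels it increases by at most $(\log\log c)^{3/2}$.

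For every class and every sample, the thinned complexity determines, up to logarithms, the best bound that decays at the square-root rate over random subsamples. Without thinning the bound is false. We also treat losses that are Lipschitz in an arbitrary norm, and identify the optimal contraction factor of each norm up to logarithms.

\medskip
\textbf{Keywords}: Multi-class classification, Generalization error bounds, Vector contraction, Rademacher complexities, Covering numbers.
\end{abstract}

\section{Introduction}

Two things are wanted from an error bound for classification with many labels. It should grow slowly with the number of classes $c$, and it should be small when the $n$ training inputs are benign.

Lei, Dogan, Zhou and Kloft \cite{LDZK} give one theorem for each purpose. Their Gaussian complexity bound averages over the training inputs, but it grows as $\sqrt c$ for the Crammer--Singer multi-class support vector machine (MC-SVM). Their main result, obtained by covering numbers, is logarithmic in $c$ for this machine. However, it depends on the inputs only through the hardest sample that can be assembled from them with repetitions. The authors point out this drawback when comparing the two approaches. Foster and Rakhlin \cite{FR} later showed, for a closely related inequality, that the obvious empirical version is false.

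This paper shows that the two purposes can be served together, for every hypothesis class.

\subsection{Contributions in a Nutshell}

We keep the $i$-th input with probability $q_i$, multiply it by $q_i^{-1/2}$, and measure the Rademacher complexity (RC) of a single class score at each retained input. Maximizing over the probabilities and the classes gives the thinned complexity $\Th_S(H)$. We prove that it bounds the RC of every $\ell_\infty$-Lipschitz loss up to logarithmic factors, and we prove a converse for every class and sample.

For block-norm and Schatten-norm regularizers, the largest feature norm in the bounds of \cite{LDZK} becomes the root mean square. For the spectral norm we exhibit unit-length inputs on which both theorems of \cite{LDZK} give at best $n^{-1/4}$, while the new bound is $O(n^{-1/2}\log^{3/2}n)$.

\section{Related Work and Contributions}

\subsection{Related Work}

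\subsubsection{Related Work on Empirical Complexities}

Data-dependent multi-class bounds go back to Koltchinskii and Panchenko \cite{KP}. The comparison inequalities of \cite{LDBK,Maurer,CKMY} and \cite[Theorem 2]{LDZK} preserve the coupling between classes and work on the observed sample. They rely on Euclidean Lipschitz continuity, which costs a factor $\sqrt c$ for the usual margin losses. Bounds that average the feature norms and are logarithmic in $c$ are known for particular regularizers, such as the $\ell_{2,1}$-norm \cite{LDBK,BFT}.

\subsubsection{Related Work on Worst-case Complexities}

Let $F$ be the class of losses, and let $\widetilde H$ be the scalar class of maps $(i,j)\mapsto h_j(x_i)$. For an $L$-Lipschitz loss, Theorems 5 and 6 of \cite{LDZK} bound the empirical RC of $F$, and hence the generalization gap, by a constant times
\begin{equation}\label{eq:old}
L\sqrt c\,\Rad_{nc}(\widetilde H)\Big(1+\log_2^{3/2}\frac{\hat Bn\sqrt c}{\Rad_{nc}(\widetilde H)}\Big).
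\end{equation}
Here $\Rad_{nc}$ is the worst-case RC and $\hat B$ bounds the scores on the sample.

Reeve and Kab\'an \cite{RK} extend this to nonlinear classes and self-bounding losses. Foster and Rakhlin \cite{FR} use the entropy estimate of Rudelson and Vershynin \cite{RV} to obtain a version with the worst-case RCs of the individual coordinates and a logarithm raised to any power above $3/2$. Their Proposition 1 shows that empirical RCs of the coordinates would force a factor $c$ in place of $\sqrt c$. Sharper logarithms for maxima of linear functions are discussed in \cite{AK}. The weighted RC of \cite{CGKK} resembles ours in form, but allows all the weight to lie on one input. To our knowledge, all earlier general contraction inequalities that exploit $\ell_\infty$-Lipschitz continuity use a worst-case sample.

\subsection{Contributions of this Paper}

\subsubsection{Tighter Bounds by Thinned Complexities}

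Theorem \ref{thm:main} replaces $\sqrt c\,\Rad_{nc}(\widetilde H)$ in \eqref{eq:old} by $\Th_S(H)$. We avoid the fat-shattering dimension, since that is where the weights of the inputs are lost. We sparsify weighted distances directly and then improve the resulting cover with a short sequence of Gibbs measures.

The sparsification is a form of Maurey's empirical method \cite{Pisier,Zhang}. Its conversion into a weak cover follows the convex separation idea of \cite{BPST,AMST}. The repeated regularization is analogous to that of \cite{AZ}, and the norms used for chaining are those of \cite{MS}.

\subsubsection{Optimality and General Lipschitz Norms}

Theorem \ref{thm:char} is the converse for each class and sample. Its proof uses the conditioning argument behind finite de Finetti theorems and correlation rounding \cite{RT}. Proposition \ref{prop:nothin} shows that thinning is necessary. Theorem \ref{thm:norm} covers all norms on the scores, by a minimax argument modeled on Pietsch domination \cite{Pietsch} and a matching random construction.

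\section{Main Results}

\subsection{Problem Setting}

The sample $S=\{(x_i,y_i)\}_{i=1}^n$ is drawn i.i.d.\ from a distribution on $\mathcal X\times[c]$, where $[c]=\{1,\dots,c\}$ and $c\ge2$. The class $H$ consists of maps $h:\mathcal X\to\R^c$ and is uniformly bounded on the sample. A loss is a family $\Psi_y:\R^c\to\R_+$, $y\in[c]$. It is $L$-Lipschitz in a given norm if every $\Psi_y$ is. We write $F=\{(x,y)\mapsto\Psi_y(h(x)):h\in H\}$.

The classes of \cite{LDZK} are defined by a feature map $\phi$ into a Hilbert space $\mathcal H$ and a norm $\tau$ on $\mathcal H^c$:
\[
H_\tau=\big\{x\mapsto(\inn{w_j,\phi(x)})_{j=1}^c:\ \tau(w_1,\dots,w_c)\le\Lambda\big\}.
\]
In probabilistic statements we assume the usual measurability, and that the functions in $F$ are bounded by $B_\Psi$. For $\delta\in(0,1)$ we put
\[
A_H=\sup_{h\in H}\Big[\E\Psi_y(h(x))-\frac1n\sum_{i=1}^n\Psi_{y_i}(h(x_i))\Big]-3B_\Psi\sqrt{\frac{\log(2/\delta)}{2n}} .
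\]

\subsection{Notations}

The letter $C$ denotes a universal constant that may change between occurrences, and $\lnc=\log(2nc)$. The $\epsilon_i$ are independent uniform signs. The empirical RC of a scalar class $G$ on $z_1,\dots,z_m$ is $\frac1m\E\sup_{g\in G}\sum_i\epsilon_ig(z_i)$. On the sample $S$ it is written $\Rad_S(G)$. Its supremum over all sequences of length $m$, with repetitions allowed, is $\Rad_m(G)$. The domain of $\widetilde H$ is $[n]\times[c]$.

A normed space is \emph{$K$-convex} if its Rademacher projections are uniformly bounded in $L_2$, and the best bound is its $K$-convexity constant. This constant is $1$ for Hilbert spaces and does not increase under quotients. For the block norms $\|w\|_{2,p}=(\sum_j\|w_j\|^p)^{1/p}$ and the Schatten norms $\|\cdot\|_{S_p}$ with $1<p<\infty$, it is bounded in terms of $p$ alone (see \cite{AMST}). The dual exponent of $p$ is $p^*$.

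\subsection{Data-dependent Bounds by Thinned Complexities}

\begin{definition}[Thinned Rademacher complexity]\label{def:thin}
For $\mathbf q\in(0,1]^n$, let $\xi_i\in\{0,1\}$ be independent of each other and of the signs, with $\E\xi_i=q_i$. Define
\[
\Th_S(H)=\frac1n\ \max_{\bj\in[c]^n}\ \sup_{\mathbf q\in(0,1]^n}\ \E\sup_{h\in H}\sum_{i=1}^n\frac{\epsilon_i\xi_i}{\sqrt{q_i}}\,h_{j_i}(x_i).
\]
\end{definition}

Each input occurs once, with a multiplier of variance one. The labels $\bj$ are chosen before the thinning. For $H_\tau$ the inner supremum is $\Lambda$ times the dual norm of a sum of independent vectors, so second-moment calculations apply to it as they do to an ordinary empirical RC.

\begin{theorem}[Data-dependent bounds for general classes and $\ell_\infty$-Lipschitz losses]\label{thm:main}
Let the loss be $L$-Lipschitz in the $\ell_\infty$-norm, and let $\kappa=(\log\log(8c))^{3/2}$. For every class $H$ and every sample $S$,
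\begin{equation}\label{eq:main}
\Rad_S(F)\le C\kappa L\,\log(2n)\sqrt{\log(2nc)}\ \Th_S(H).
\end{equation}
If $H=H_\tau$ and $\tau$ is $K$-convex, then $\kappa$ can be replaced by a number depending only on the $K$-convexity constant. In both cases, with probability at least $1-\delta$, $A_H$ is at most twice the right-hand side of \eqref{eq:main}.
\end{theorem}

\begin{proposition}[Comparison with the worst-case RC]\label{prop:compare}
For every $H$ and $S$, we have $\Th_S(H)\le3\sqrt{2c}\,\Rad_{nc}(\widetilde H)$.
\end{proposition}

\begin{remark}[Comparison with the state of the art]
Since $\Rad_{nc}(\widetilde H)\le\hat B$, the logarithm in \eqref{eq:old} is at least $\log_2(n\sqrt c)$. For $K$-convex regularizers, \eqref{eq:main} therefore implies \eqref{eq:old}, up to a factor depending only on the $K$-convexity constant. For other classes it does so only up to the factor $\kappa$, which we have not been able to remove. Our proof of the $K$-convex case uses duality of metric entropy, which fails for general convex bodies \cite{OAI}. The gain in the complexity term can be polynomial (Example \ref{ex:gap}).
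\end{remark}

To state the converse, take all $q_i$ equal to $q$ and define
\[
\Gamma_S(H)=\sup_{\Psi}\ \max_{\bj\in[c]^n}\ \sup_{1/n\le q\le1}\ \frac1{n\sqrt q}\,\E\sup_{h\in H}\sum_{i=1}^n\epsilon_i\xi_i\Psi_{j_i}(h(x_i)),
\]
where $\Psi$ ranges over the losses that are $1$-Lipschitz in the $\ell_\infty$-norm. Normalize the RC of a random subsample by its expected size $qn$. Then $\Gamma_S(H)$ is the least $\Gamma$ such that the expected RC is at most $\Gamma/\sqrt q$ for all losses, labelings and rates.

\begin{theorem}[Lower and upper bound for every class and sample]\label{thm:char}
For every $H$ and $S$,
\[
\frac{\Th_S(H)}{C\log(2n)}\le\Gamma_S(H)\le C\lnc^6\,\Th_S(H).
\]
\end{theorem}

Thus a bound that holds for all labelings and Lipschitz losses, and retains the square-root rate under subsampling, cannot improve on \eqref{eq:main} by more than logarithms on any instance. The theorem does not assert that $\Th_S(H)$ is attained by a loss class at $q=1$.

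It is natural to ask whether the maximum over labelings would suffice without thinning. It would not.

\begin{proposition}[Thinning is necessary]\label{prop:nothin}
For every $n=c\in\{8,8^2,\dots\}$ there are orthonormal features, a norm $\tau$ and a convex loss that is $1$-Lipschitz in the $\ell_\infty$-norm, such that
\[
\Rad_S(F)\ge\frac{1}{6n^{1/3}}\qquad\text{and}\qquad
\max_{\bj}\frac1n\E\sup_{h\in H_\tau}\sum_i\epsilon_ih_{j_i}(x_i)\le C\sqrt{\frac{\log n}n}.
\]
\end{proposition}

\subsection{Data-dependent Bounds for General Lipschitz Norms}

Let $\|\cdot\|$ be any norm on $\R^c$, with dual unit ball $V$. Define $\Th_S^V(H)$ as in Definition \ref{def:thin}, with $h_{j_i}(x_i)$ replaced by $\inn{v_i,h(x_i)}$ and the maximum taken over $v_1,\dots,v_n\in V$. For the $\ell_\infty$-norm this equals $\Th_S(H)$, by convexity in each $v_i$.

\begin{definition}[Subgaussian radius]
Let $\theta$ be the supremum of all $\rho$ for which some random vector $\zeta\in\R^c$ satisfies $\|\zeta\|=\rho$ almost surely and $\E\exp(\inn{v,\zeta}^2)\le2$ for all $v\in V$.
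\end{definition}

\begin{theorem}[Optimal contraction factor for every norm]\label{thm:norm}
Let $\|\cdot\|$ be a norm on $\R^c$.
\begin{enumerate}
\item[(a)] If the loss is $L$-Lipschitz in $\|\cdot\|$, then $\Rad_S(F)\le C\lnc^{9/2}\,\theta L\,\Th^V_S(H)$ for all $H$ and $S$.
\item[(b)] If $n\ge\theta^2\log c$, there are orthonormal features and a norm $\tau$ such that the loss $\Psi_y(t)=\|t\|$ satisfies $\Rad_S(F)\ge\theta\,\Th_S^V(H_\tau)/C>0$.
\end{enumerate}
\end{theorem}

For the $\ell_\infty$-norm, $\theta=\sqrt{\log(c+1)}$. Indeed, summing the constraint over the coordinate vectors gives $e^{\rho^2}+c-1\le2c$, and a multiple of a uniformly random coordinate vector attains equality. Hence the factor $\sqrt{\log c}$ in \eqref{eq:main} cannot be replaced, together with the other logarithms, by anything of smaller order. For the $\ell_2$-norm, $\theta$ has order $\sqrt c$, by \eqref{eq:theta} below and the choice $\zeta=(\epsilon_j/2)_{j\le c}$. The two dependencies on $c$ found in \cite{LDZK} thus correspond to two values of one invariant.

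\section{Applications}

In this section the loss is $L$-Lipschitz in the $\ell_\infty$-norm. The Crammer--Singer hinge loss, the multinomial logistic loss and the top-$k$ hinge loss all have $L=2$ \cite{LDZK}. Put
\[
B_1=\Big(\frac1n\sum_i\|\phi(x_i)\|^2\Big)^{1/2},\qquad B_\infty=\max_i\|\phi(x_i)\|,\qquad \Xi=\log(2n)\sqrt{\log(2nc)}.
\]

\subsection{$\ell_p$-norm MC-SVMs}

\begin{corollary}[Generalization bounds for $\ell_p$-norm MC-SVMs]\label{cor:lp}
Let $\tau=\|\cdot\|_{2,p}$ with $1\le p\le\infty$. With probability at least $1-\delta$,
\[
A_{H_\tau}\le CL\Lambda\Xi\,B_1\,c^{\frac12-\frac1{\max(2,p)}}\,n^{-1/2}.
\]
\end{corollary}

Corollary 9 of \cite{LDZK} has $B_\infty$ in place of $B_1$, and the ratio of the two can be as large as $\sqrt n$.

\subsection{Schatten-$p$ Norm MC-SVMs}

\begin{corollary}[Generalization bounds for Schatten-$p$ norm MC-SVMs]\label{cor:schatten}
Let $\phi$ be the identity on $\R^d$, let $X=(x_1,\dots,x_n)$, and let $\tau(W)=\|W\|_{S_p}$ on $\R^{d\times c}$. With probability at least $1-\delta$,
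\[
A_{H_\tau}\le\frac{CL\Lambda\Xi}{n}\times
\begin{cases}
\|X\|_{S_2},&1\le p\le2,\\
\min\big\{\|X\|_{S_{p^*}},\ c^{\frac12-\frac1p}\|X\|_{S_2}\big\},&2<p\le\infty.
\end{cases}
\]
\end{corollary}

The minimum is at most $\min\{c,d\}^{1/2-1/p}\sqrt nB_\infty$, the quantity in \cite[Corollary 10]{LDZK}. When the singular values of $X$ decay quickly, the polynomial factor disappears.

\begin{example}[A polynomial gain with unit-length inputs]\label{ex:gap}
Take $p=\infty$, $\Lambda=1$, $n=c^2$ and $d=c+1$. Let $x_i=e_i$ for $i\le c$ and $x_i=e_{c+1}$ otherwise. Then $\|X\|_{S_1}\le2\sqrt n$, so Corollary \ref{cor:schatten} gives $O(Ln^{-1/2}\log^{3/2}n)$.

Now repeat each pair $(j,j)$, $j\in[c]$, exactly $n$ times. Diagonal sign matrices and Khintchine's inequality give $\sqrt c\,\Rad_{nc}(\widetilde H)\ge\sqrt{c/(2n)}$. The matrices $e_{c+1}v^\top$ with $\|v\|_2=1$ show that the Gaussian term $\frac1n\E\sup_W\sum_{i,j}g_{ij}\inn{w_j,x_i}$ of \cite[Theorem 2]{LDZK} is at least $\frac12\sqrt{c/n}$. For the Crammer--Singer loss, both general theorems of \cite{LDZK} therefore give at best order $n^{-1/4}$.
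\end{example}

\section{Proofs}

We use symmetrization, Khintchine's inequality $\E|\sum_i\epsilon_ia_i|\ge\|a\|_2/\sqrt2$, and two further standard facts \cite{LT,MRT}. By the \emph{contraction principle}, applying $1$-Lipschitz scalar maps to the coordinates $z_i$ does not increase $\E\sup_z\sum_i\epsilon_iz_i$. By \emph{Massart's lemma}, this expectation is at most $\rho\sqrt{2\log N}$ for $N$ vectors of Euclidean length at most $\rho$.

Throughout, $T\subset\R^{n\times c}$ is the closure of $\{(h_j(x_i))_{i,j}:h\in H\}$, and $t_i$ is the $i$-th row of $t$. We normalize $L=1$ and write $M=n\Th_S(H)$. If $\phi(x_i)=e_i\in\R^n$, then every symmetric convex body in $\R^{n\times c}$ is the set $T$ of some $H_\tau$. Our two lower-bound constructions specify $\tau$ in this way.

\subsection{Proof of Bounds by Thinned Complexities}

For real $k\in[1,n]$ and $z\in\R^n$, define
\begin{equation}\label{eq:knorm}
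\|z\|_{(k)}=\max\{\inn{a,z}:\|a\|_\infty\le1,\ \|a\|_2^2\le k\}=\min_{z=z'+z''}\big(\|z'\|_1+\sqrt k\|z''\|_2\big).
\end{equation}
This norm is nondecreasing in $k$ and in each $|z_i|$. It is the $\ell_2$-norm for $k=1$ and the $\ell_1$-norm for $k=n$. For a matrix, $\|t\|_{(k)}$ is the norm of the vector of row norms. Rows carry the $\ell_\infty$-norm unless stated otherwise.

Given $t,u\in T$, take $q_i=1$ and let $j_i$ attain $\|t_i-u_i\|_\infty$. Then $M\ge\frac12\E|\sum_i\epsilon_i(t-u)_{ij_i}|$, so
\begin{equation}\label{eq:diam}
\|t-u\|_{(1)}\le3M .
\end{equation}
In particular, we may assume $M>0$.

\begin{lemma}[Chaining]\label{lem:chain}
Equip the rows with any norm in which the loss is $1$-Lipschitz. Suppose that $T$ has $\|\cdot\|_{(1)}$-diameter at most $\rho$. Suppose also that for some $D\ge1$ and every $k\in[1,n]$, it has a $\rho$-cover in $\|\cdot\|_{(k)}$ of size at most $e^{Dk}$. Then $n\Rad_S(F)\le C\rho\sqrt D\log(2n)$.
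\end{lemma}

\begin{proof}
Let $k_l=\min(2^l,n)$ for $0\le l\le m=\lceil\log_2n\rceil$. Let $\pi_0t$ be a fixed point of $T$, and for $l\ge1$ let $\pi_lt$ be a nearest point of the cover for $k_l$. Write $\Psi(t)=(\Psi_{y_i}(t_i))_i$.

The increment $\Psi(\pi_lt)-\Psi(\pi_{l-1}t)$ takes at most $e^{3Dk_{l-1}}$ values, each of $(k_{l-1})$-norm at most $2\rho$. Split each value as in \eqref{eq:knorm} and apply Massart's lemma to the second parts. The expected supremum for this increment is then at most $2\rho(1+\sqrt{6D})$. The remainder $\Psi(t)-\Psi(\pi_mt)$ has $\ell_1$-norm at most $\rho$. Summing over $l$ proves the claim.
\end{proof}

Fix $k\in[1,n]$, and put $\Delta=24k\lnc$ and $\eta=13M$. Let $\mathcal D$ be the compact convex set of nonnegative $n\times c$ matrices $\lambda$ whose row sums $a_i$ satisfy $a_i\le1$ and $\sum_ia_i^2\le k$. For $t\in T$ and $\lambda\in\mathcal D$, define the weighted distance
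\[
\psi_{t,\lambda}(u)=\sum_{i,j}\lambda_{ij}|u_{ij}-t_{ij}|.
\]

\begin{lemma}[Sparsification]\label{lem:sparse}
\begin{enumerate}
\item[(a)] There is a family $\mathcal G$ of at most $e^\Delta$ functions such that every $\psi_{t,\lambda}$ is within $\eta$ of some $g\in\mathcal G$, uniformly on $T$.
\item[(b)] If $T=-T$, there is a set $\mathcal Z$ of at most $e^\Delta$ matrices with the following property. Whenever $(|\lambda_{ij}|)\in\mathcal D$, some $Z\in\mathcal Z$ satisfies $\sup_{u\in T}|\inn{Z-\lambda,u}|\le6M$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $q_i$ be the least element of $\{1/n,2/n,\dots,1\}$ with $q_i\ge a_i^2$. Then $\sum_iq_i\le k+1\le2k$. Independently of the $\xi_i$, draw independent $J_i\in\{0\}\cup[c]$ with $\Pb(J_i=j)=\lambda_{ij}/\sqrt{q_i}$ for $j\in[c]$. Set
\[
Y_i(u)=\xi_iq_i^{-1/2}|u_{iJ_i}-t_{iJ_i}|,
\]
with $Y_i=0$ if $J_i=0$. Then $\E\sum_iY_i(u)=\psi_{t,\lambda}(u)$, and
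\[
\E\sup_{u\in T}\Big|\sum_iY_i(u)-\psi_{t,\lambda}(u)\Big|
\le2\E\sup_{u\in T}\Big|\sum_i\epsilon_iY_i(u)\Big|
\le4\E\sup_{u\in T}\sum_i\epsilon_iY_i(u)\le4M.
\]
The second inequality holds because all $Y_i$ vanish at $u=t$. For the third, apply the contraction principle given $J$ and $\xi$, and then average over $\xi$ with $J$ fixed.

By Markov's inequality, some realization has error at most $12M$ and at most $6k$ nonzero terms. By \eqref{eq:diam}, each entry ranges over an interval of length at most $3M$ on $T$. We can therefore round $t_{ij}$, with error at most $Mn^{-3/2}$, to a grid of at most $2n^2$ points that depends only on $(i,j)$. This changes the sum by at most $M$.

A term is now specified by $i$, $J_i$, $q_i$ and a grid point. Hence there are at most $(1+2n^4c)^{6k}\le e^\Delta$ possible sums.

(b) Draw $\xi$ and $J$ as above from $(|\lambda_{ij}|)$. Let $Z$ have the entry $\xi_iq_i^{-1/2}\mathrm{sign}(\lambda_{iJ_i})$ at $(i,J_i)$ when $J_i\ne0$, and zeros elsewhere. Then $\E Z=\lambda$. Symmetrization, contraction and $T=-T$ give $\E\sup_T|\inn{Z-\lambda,u}|\le2M$. The same use of Markov's inequality and the same count finish the proof.
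\end{proof}

\begin{theorem}[Covering number bounds]\label{thm:cover}
For every $k\in[1,n]$, the set $T$ has a cover in $\|\cdot\|_{(k)}$ with radius at most $CM\log\log(8c)$ and log-cardinality at most $Ck\lnc\log\log(8c)$.
\end{theorem}

\begin{proof}
For $t\in T$ and a finitely supported distribution $P$ on $T$, put
\[
\psi_t(P)=\max_{\lambda\in\mathcal D}\E_{u\sim P}\psi_{t,\lambda}(u)=\|\alpha\|_{(k)},\qquad\text{where }\alpha_i=\max_j\E_{u\sim P}|u_{ij}-t_{ij}|.
\]
We first find a $P$ with small $\psi_t(P)$. We then make its samples cheap to describe, and finally take a median of several samples.

\textbf{Step 1.} For each $g\in\mathcal G$ that is within $\eta$ of some $\psi_{t',\lambda'}$, choose one such pair and put $u_g=t'$. Then $g(u_g)\le\eta$. Let $U$ be the set of these points, and let $Q_0$ be uniform on $U$.

Fix $t\in T$. For any $\lambda\in\mathcal D$, an approximant $g$ of $\psi_{t,\lambda}$ gives $\psi_{t,\lambda}(u_g)\le2\eta$. By the minimax theorem, some distribution $P_0$ on $U$ has $\psi_t(P_0)\le2\eta$. Since $|U|\le e^\Delta$, we also have $P_0\le e^\Delta Q_0$ pointwise.

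\textbf{Step 2.} Put $\Delta_l=2^{-l}\Delta$ and $\beta_l=\Delta_l/(4\eta)$. We construct distributions $P_l,Q_l$ on $U$, with $Q_l$ of full support, such that
\begin{equation}\label{eq:induct}
P_l\le e^{\Delta_l}Q_l,\qquad\psi_t(P_l)\le(4l+2)\eta .
\end{equation}
Suppose this holds for $l$. The function
\[
(P,\lambda)\mapsto\KL(P\|Q_l)+\beta_l\E_{u\sim P}\psi_{t,\lambda}(u)
\]
is continuous, convex in $P$ and linear in $\lambda$ on compact convex sets. It therefore has a saddle point $(P_{l+1},\lambda)$.

The distribution $P_{l+1}$ minimizes $\KL(P\|Q_l)+\beta_l\psi_t(P)$. Comparing it with $P_l$ gives
\[
\psi_t(P_{l+1})\le\psi_t(P_l)+\Delta_l/\beta_l=\psi_t(P_l)+4\eta.
\]
It is also the best response to $\lambda$, so $P_{l+1}\propto Q_l\exp(-\beta_l\psi_{t,\lambda})$. Choose $g_l\in\mathcal G$ within $\eta$ of $\psi_{t,\lambda}$, and let $Q_{l+1}\propto Q_l\exp(-\beta_lg_l)$. Then $P_{l+1}\le e^{2\beta_l\eta}Q_{l+1}=e^{\Delta_{l+1}}Q_{l+1}$, which proves \eqref{eq:induct} for $l+1$.

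The distribution $Q_l$ depends on $t$ only through $(g_0,\dots,g_{l-1})\in\mathcal G^l$.

\textbf{Step 3.} Let $m=\lceil\log_2c\rceil+2$, $r=2m+1$ and $s=\lceil\log_2r\rceil$. Then $s\le C\log\log(8c)$. Let $\hat t$ be the entrywise median of $r$ independent samples from $P_s$, and let $\alpha$ be the vector associated with $P_s$ above.

If the median of an entry errs by more than $x\alpha_i$, then so do at least $m+1$ of the samples. By Markov's inequality and a union bound, for $x\ge8$,
\[
\Pb\big(\|\hat t_i-t_i\|_\infty>x\alpha_i\big)\le c\,2^rx^{-(m+1)}\le c(4/x)^{m+1}\le(4/x)^3.
\]
Thus $\|\hat t_i-t_i\|_\infty=\omega_i\alpha_i$ with $\E\omega_i^2\le80$. Splitting $\alpha$ as in \eqref{eq:knorm} gives $\E\|\hat t-t\|_{(k)}\le9\|\alpha\|_{(k)}$. With probability at least $1/2$, therefore, $\hat t$ is within $\rho=18(4s+2)\eta$ of $t$.

\textbf{Step 4.} Define a distribution $\nu$, independent of $t$, as follows. Choose $(g_0,\dots,g_{s-1})$ uniformly from $\mathcal G^s$, form the corresponding $Q_s$, and output the entrywise median of $r$ independent samples from it.

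Since $r\Delta_s\le\Delta$, \eqref{eq:induct} gives $P_s^{\otimes r}\le e^\Delta Q_s^{\otimes r}$. So $\nu$ assigns mass at least $\frac12e^{-(s+1)\Delta}$ to the ball of radius $\rho$ around each $t\in T$. A subset of $T$ with pairwise distances above $2\rho$ thus has at most $2e^{(s+1)\Delta}$ points. A maximal such subset is the required cover.
\end{proof}

For $K$-convex regularizers we use the following known result. Here $N(D_1,D_2)$ is the least number of translates of $D_2$ that cover $D_1$, and $D^\circ$ is the polar of $D$.

\begin{lemma}[{\cite[Theorem 5]{AMST}; see also \cite[Theorem 1.1]{Milman}}]\label{lem:dual}
Let $D_1,D_2$ be symmetric convex bodies in a finite-dimensional space. Suppose the norm with unit ball $D_1$ has $K$-convexity constant at most $\kappa_0$. Then $\log N(D_1,D_2)\le b\log N(D_2^\circ,a^{-1}D_1^\circ)$, where $a,b\ge1$ depend only on $\kappa_0$.
\end{lemma}

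\begin{proof}[Proof of Theorem \ref{thm:main}]
Inequality \eqref{eq:main} follows from \eqref{eq:diam}, Theorem \ref{thm:cover} and Lemma \ref{lem:chain}.

Now let $\tau$ be $K$-convex, and work in the linear span of $T$. Up to scaling, $T$ is the unit ball of a quotient of $(\mathcal H^c,\tau)$. Let $D$ be the unit ball of $\|\cdot\|_{(k)}$ in this span. Its polar is the orthogonal projection of $\{\lambda:(|\lambda_{ij}|)\in\mathcal D\}$ onto the span. Lemma \ref{lem:sparse}(b) therefore gives $N(D^\circ,6MT^\circ)\le e^\Delta$, and Lemma \ref{lem:dual} gives $\log N(T,6aMD)\le b\Delta$. By Lemma \ref{lem:chain}, \eqref{eq:main} holds with $a\sqrt b$ in place of $\kappa$.

Finally, $A_H\le2\Rad_S(F)$ with probability at least $1-\delta$ \cite[Theorem 3.1]{MRT}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:compare}]
The sequence $U_m=m\Rad_m(\widetilde H)$, with $U_0=0$, is nondecreasing and subadditive. Hence $U_m\le(1+m/(nc))U_{nc}$.

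Fix $\bj$ and $\mathbf q$. Given $\xi$, repeat the point $(i,j_i)$ exactly $m_i=\xi_i\lceil c/q_i\rceil$ times, and let $m=\sum_im_i$. The sum of the signs attached to this point is symmetric, with mean absolute value at least $\xi_i\sqrt{c/(2q_i)}$. Jensen's inequality and the contraction principle give
\[
\sqrt{c/2}\ \E_\epsilon\sup_{t\in T}\sum_i\epsilon_i\xi_iq_i^{-1/2}t_{ij_i}\le U_m .
\]
Since $\E m\le2nc$, averaging over $\xi$ yields $\sqrt{c/2}\,M\le3U_{nc}$, which is the claim.
\end{proof}

\subsection{Proofs on Optimality}

For $R\subset[n]\times[c]$, put $f(R)=\E\max_{t\in T}\sum_{z\in R}\epsilon_zt_z$. This set function is nonnegative and nondecreasing. Write $f(I,\bj)$ for its value on $\{(i,j_i):i\in I\}$. Let $I_q\subset[n]$ contain each index independently with probability $q$.

\begin{lemma}[Reduction to equal rates]\label{lem:rates}
Let $\mathcal Q$ consist of $1/n$ and the powers of $1/2$ in $[1/n,1]$. Then $M\le C\sum_{q\in\mathcal Q}q^{-1/2}\max_{\bj}\E f(I_q,\bj)$.
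\end{lemma}

\begin{proof}
Fix $\bj$ and $\mathbf q$, and split the rows into groups. By monotone coupling of the selectors and contraction, rows with $q/2<q_i\le q$ contribute at most $\sqrt{2/q}\,\E f(I_q,\bj)$. Rows with $q_i<1/n$ contribute at most $n^{-1/2}\sum_if(\{i\},\bj)$. This is at most $e\sqrt n\,\E f(I_{1/n},\bj)$, because $\Pb(I_{1/n}=\{i\})\ge1/(en)$.
\end{proof}

The next lemma says that little is gained by choosing the labels after seeing the subsample.

\begin{lemma}[Decoupling the labels]\label{lem:decouple}
Let $n^{-2}\le q\le1$ and $\bar f=\max_{\bj}\E f(I_q,\bj)$. Then $\E\max_{\bj}f(I_q,\bj)\le C\lnc^3\bar f$.
\end{lemma}

\begin{proof}
\textbf{Step 1.} Given $I=I_q$, let $R_0$ be the set of pairs $(i,j_i)$, $i\in I$, for a maximizing labeling. Let $t^*(\epsilon)$ attain the maximum in $f(R_0)$, and put $w_z=\E\epsilon_zt^*_z(\epsilon)$. Then $\sum_{z\in R_0}w_z=f(R_0)$, and $f(R')\ge\sum_{z\in R'}w_z$ for all $R'\subset R_0$.

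Sort the weights in decreasing order and compare them with the harmonic series. This yields a set $R\subset R_0$ of size $a$ whose weights are all at least some $w\ge0$, such that
\begin{equation}\label{eq:flat}
f(R_0)\le(1+\log n)aw,\qquad f(R')\ge w|R'\cap R|\quad\text{for all }R'.
\end{equation}
If $f(R_0)=0$, we take $a=w=0$. It suffices to prove $\E[aw]\le C\lnc^2\bar f$.

Let $j_i^*$ maximize $f(\{(i,j)\})$ over $j$. Then $w\le f(I,\bj^*)$, and also $w\le\max_if(\{i\},\bj^*)\le\bar f/q$. So we may assume $\bar f>0$. The outcomes with $a\le C_0\lnc^2$ contribute at most $C_0\lnc^2\bar f$ to $\E[aw]$, and $aw\le n^3\bar f$ always holds. It therefore suffices to show, for large universal constants $C_0,C_1$ and each integer $m$ with $C_0\lnc^2<m\le n$, that the event
\[
\mathcal E=\{a=m,\ aw>C_1\lnc^2\bar f\}
\]
has probability below $n^{-4}$. Suppose it does not, and condition on $\mathcal E$ from now on.

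\textbf{Step 2.} Put $\gamma=1/8$, $N=\lfloor\gamma m/\lnc\rfloor$ and $b=\lfloor\gamma^2N/\lnc\rfloor$. For large $C_0$ we have $b\ge\gamma^3m/(4\lnc^2)\ge1$ and $4\log n\le\gamma m$.

Given $I$, draw $z_1,z_2,\dots$ independently and uniformly from $R$. This sequence is exchangeable. So the conditional Shannon entropies $\mathsf h_u$ of $z_{u+1}$ given $z_{\le u}$ are nonincreasing, and they lie in $[0,\lnc]$. Since $\sum_{u=0}^{N-1}(\mathsf h_u-\mathsf h_{u+b})\le b\lnc$, we can fix $u<N$ with $\mathsf h_u-\mathsf h_{u+b}\le\gamma^2$.

Let $\nu$ be the law of $z_{u+1}$ given $z_{\le u}$. For $1\le l\le b$, let $\nu_l$ be the law of $z_{u+l}$ given $z_{<u+l}$. Then $\E\,\KL(\nu_l\|\nu)=\mathsf h_u-\mathsf h_{u+l-1}\le\gamma^2$. Apply Pinsker's inequality and successive maximal couplings of $\nu_l$ with $\nu$, each using fresh randomness. We obtain $z'_1,\dots,z'_b$ that are i.i.d.\ with law $\nu$ given $z_{\le u}$ and satisfy $\Pb(z'_l\ne z_{u+l})\le\gamma$.

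\textbf{Step 3.} Consider the law of $I$ given $\mathcal E$ and $z_{\le u}$, and let $\pi_i$ be its probability of containing $i$. Its expected divergence from the original product law is at most $4\log n+u\lnc\le2\gamma m$. Divergence from a product law dominates the sum of the marginal divergences. The $i$-th marginal divergence is at least $\pi_i\log(\pi_i/q)-\pi_i$, which is at least $\pi_i$ if $\pi_i>8q$. Call such a row heavy, and the other rows light.

Since $R$ has at most one element per row, the $\nu$-mass of row $i$ is at most $\pi_i/m$. The heavy rows therefore have expected total mass at most $2\gamma$, and each light row has mass at most $8q/m$.

\textbf{Step 4.} Let $R'$ consist of those $z'_l$ that lie in a light row and are the first draw in that row. The probability that $z'_l$ differs from $z_{u+l}$, lies in a heavy row, or repeats a light row is at most $3\gamma+8b/m\le1/2$. So $\E|R'\cap R|\ge b/2$, and \eqref{eq:flat} gives
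\begin{equation}\label{eq:large}
\E f(R')\ge\frac{C_1\lnc^2\bar f}{m}\cdot\frac b2\ge\frac{C_1\gamma^3}8\,\bar f .
\end{equation}

For an upper bound, fix $z_{\le u}$ and use a Poisson number of draws from $\nu$, with mean $b$. The light rows are then hit independently, each with probability at most $8qb/m\le q$. Their first labels can be generated independently of the set of rows hit. So the expected value of $f$ on the resulting set is at most $\bar f$.

The Poisson number is at least $b$ with probability at least $1/2$, and further draws only enlarge $R'$. Hence $\E f(R')\le2\bar f$. This contradicts \eqref{eq:large} when $C_1$ is large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:char}]
Take the loss $\Psi_y(z)=\max(0,B-z_y)$, where $B$ exceeds all scores on the sample. It shows that $q^{-1/2}\E f(I_q,\bj)\le n\Gamma_S(H)$ for all $q\in\mathcal Q$. Lemma \ref{lem:rates} then gives the first inequality.

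For the second, fix a loss, a labeling and $q\ge1/n$. Given $I_q$, set the rows outside $I_q$ to zero. Apply Theorem \ref{thm:main} and Lemma \ref{lem:rates} to the resulting class, and average over $I_q$. The intersection of independent subsamples with rates $q$ and $q'$ has rate $qq'$, so
\[
\E\sup_{t\in T}\sum_{i\in I_q}\epsilon_i\Psi_{j_i}(t_i)\le C\kappa\lnc^{3/2}\sum_{q'\in\mathcal Q}(q')^{-1/2}\,\E\max_{\bj'}f(I_{qq'},\bj').
\]
By Lemma \ref{lem:decouple} and Definition \ref{def:thin}, each expectation on the right is at most $C\lnc^3\sqrt{qq'}\,M$. Since $|\mathcal Q|\le C\lnc$ and $\kappa\le C\sqrt\lnc$, the total is at most $C\lnc^6\sqrt q\,M$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:nothin}]
We use a Reed--Solomon code. Write $n=m^3$, so that $m$ is even, and identify both $[n]$ and $[c]$ with the field $\mathbb F_n$. For a polynomial $P$ of degree below $m$, let $t^P_{ij}=\mathbf 1\{P(i)=j\}$. Let $T$ be the absolutely convex hull of these matrices and the Frobenius unit ball. Let $\chi:\mathbb F_n\to\{\pm1\}$ be a nontrivial additive character, and put $\Psi_y(z)=\max\{|z_j|:\chi(j)=1\}$. Then $\Psi_y(t_i^P)=(1+\chi(P(i)))/2$.

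Fix $\epsilon$ and choose $P$ uniformly. The variable $W=\sum_i\epsilon_i\chi(P(i))$ is a sum of $m$-wise independent uniform signs. It is symmetric, as one sees by adding a constant to $P$. Hence
\[
\big(\max_PW\big)^m\ge\E W^m\ge\binom n{m/2}\frac{m!}{2^{m/2}}\ge\Big(\frac{\sqrt{nm}}e\Big)^m.
\]
This gives $\Rad_S(F)\ge\sqrt{m/n}/(2e)\ge n^{-1/3}/6$.

Now fix $\bj$ and argue as in the Johnson bound. Two distinct polynomials agree at fewer than $m$ points. So fewer than $m$ polynomials agree with $\bj$ at $2m^2$ or more points: the union of $m$ such agreement sets would have at least $2m^3-m^3/2>n$ elements. Apply Massart's lemma separately to these polynomials and to the others, and add the contribution of the Frobenius ball:
\[
f([n],\bj)\le\sqrt{2n\log(2m)}+\sqrt{4m^2\log(2n^m)}+\sqrt n\le C\sqrt{n\log n}.\qedhere
\]
\end{proof}

\subsection{Proof of Bounds for General Lipschitz Norms}

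In this subsection the rows carry the norm $\|\cdot\|$, and $M=n\Th_S^V(H)$. The ball $V$ has a $1/2$-net in the dual norm with at most $5^c$ points. Summing the constraint on $\zeta$ over this net gives $e^{\rho^2/4}\le2\cdot5^c$. Together with the choice of a constant $\zeta$, this shows that
\begin{equation}\label{eq:theta}
\log2\le\theta^2\le8c .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:norm}(a)]
Every distribution on the sphere $\{z:\|z\|=2\theta\}$ has $\E\exp(\inn{v,z}^2)>2$ for some $v\in V$. By the minimax theorem, there is a distribution $\mu$ on $V$ with $\int\exp(\inn{v,z}^2)\,d\mu(v)\ge2$ for every $z$ on this sphere.

Let $r$ range over the powers of two in $[1,64c]$. By \eqref{eq:theta} we have $\inn{v,z}^2\le32c$, so
\[
2\le e^{1/2}+\sum_re^r\mu\{v:\inn{v,z}^2>r/2\}.
\]
Since $e^{1/2}+\sum_re^{-2r}<2$, each such $z$ has some $r$ with $\mu\{v:\inn{v,z}^2>r/2\}\ge e^{-3r}$.

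These sets are unions of two halfspaces, and so form a family of VC dimension at most $Cc$. The $\varepsilon$-net theorem \cite{HW} states that, in VC dimension at most $d$, some $C(d/\varepsilon)\log(2d/\varepsilon)$ points meet every set of measure at least $\varepsilon$. Taking $\varepsilon=e^{-3r}$ gives sets $V_r\subset V$ with $|V_r|\ge2$ and $\log|V_r|\le C(r+\log c)$. By homogeneity,
\[
\|z\|\le C\theta\max_r\ r^{-1/2}\max_{v\in V_r}|\inn{v,z}|\qquad\text{for all }z\in\R^c.
\]

Let $t^{(r)}=(\inn{v,t_i})_{i\in[n],v\in V_r}$, with the $\ell_\infty$-norm on its rows. By \eqref{eq:knorm}, $\|\cdot\|_{(k)}\le\sqrt r\,\|\cdot\|_{(\max(1,k/r))}$ on $\R^n$. Hence
\begin{equation}\label{eq:blocks}
\|t\|_{(k)}\le C\theta\sum_r\|t^{(r)}\|_{(\max(1,k/r))}.
\end{equation}

The class $\{t^{(r)}:t\in T\}$ has thinned complexity at most $M/n$. Moreover, $\log(2n|V_r|)\le Cr\lnc$ and $\log\log(8|V_r|)\le C\lnc$. If $r\le k$, Theorem \ref{thm:cover} with parameter $k/r$ partitions $T$ into at most $\exp(Ck\lnc^2)$ cells. Each has diameter at most $C\lnc M$ in the $r$-th seminorm of \eqref{eq:blocks}. If $r\ge k$, then $T$ itself has diameter at most $3M$ in that seminorm, by \eqref{eq:diam}.

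There are at most $C\lnc$ values of $r$. The common refinement of these partitions therefore verifies the hypotheses of Lemma \ref{lem:chain} with $\rho=C\theta\lnc^2M$ and $D=C\lnc^3$. The claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:norm}(b)]
Choose $\zeta$ as in the definition of $\theta$, with $\rho\ge\theta/2$. Take independent copies $\zeta_{\sigma,i}$ for $\sigma\in\{0,1\}^n$ and $i\in[n]$, and put $t_i^\sigma=\sigma_i\zeta_{\sigma,i}$. Let $T$ be the absolutely convex hull of the $t^\sigma$ and the set $\{t:\max_i\|t_i\|\le1\}$. Choosing $\sigma_i=(1+\epsilon_i)/2$ shows that $\Rad_S(F)\ge\rho/2\ge\theta/4$. It remains to find a realization with $M\le Cn$.

Let $V'\subset V$ be a $(1/\rho)$-net in the dual norm, of size at most $(1+2\rho)^c$. For $v\in(V')^n$, call $\sigma$ bad if $\sum_i\inn{v_i,t_i^\sigma}^2>4n$. By the exponential Markov inequality this has probability at most $2^ne^{-4n}$, independently over $\sigma$. Put $m=\lceil c\log(1+2\rho)\rceil$. The probability that some $v$ has at least $m$ bad indices is at most
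\[
(1+2\rho)^{cn}(4^ne^{-4n})^m\le(1+2\rho)^{cn}e^{-2nm}<1.
\]
Fix a realization for which this does not happen.

By approximation, for every $v\in V^n$, all but at most $m$ of the generators of $T$ satisfy $\sum_i\inn{v_i,t_i}^2\le9n$. The exceptions satisfy $|\inn{v_i,t_i}|\le\rho$. Put $a_i=\xi_i/\sqrt{q_i}$. The Cauchy--Schwarz inequality and Massart's lemma give
\[
\E_\epsilon\sup_{t\in T}\sum_i\epsilon_ia_i\inn{v_i,t_i}\le\|a\|_2\big(3\sqrt n+\rho\sqrt{2\log(2m)}\big).
\]
We have $\E\|a\|_2\le\sqrt n$, and $\log(2m)\le C\log c$ by \eqref{eq:theta}. Since $n\ge\theta^2\log c$, it follows that $M\le Cn$. Finally, $M>0$ because $T$ has nonempty interior.
\end{proof}

\subsection{Proofs on Applications}

\begin{proof}[Proof of Corollary \ref{cor:lp}]
Let $p=2$. By Jensen's inequality and independence, for all $\bj$ and $\mathbf q$,
\[
\E\Big\|\sum_i\epsilon_i\xi_iq_i^{-1/2}\,e_{j_i}\otimes\phi(x_i)\Big\|_{2,2}\le\sqrt nB_1 .
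\]
Thus $\Th_S(H_\tau)\le\Lambda B_1/\sqrt n$. The norm is Hilbertian, so Theorem \ref{thm:main} gives
\begin{equation}\label{eq:frob}
\Rad_S(F)\le CL\Xi\Lambda B_1/\sqrt n .
\end{equation}
For other $p$, use $\|w\|_{2,2}\le c^{1/2-1/\max(2,p)}\|w\|_{2,p}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:schatten}]
The bounds involving $\|X\|_{S_2}$ follow from \eqref{eq:frob} and $\|W\|_{S_2}\le c^{1/2-1/\max(2,p)}\|W\|_{S_p}$.

Let $p>2$. Put $\Sigma=XX^\top$, $\sigma=\tr\,\Sigma^{p^*/2}$ and $G=\Sigma^{1-p^*/2}$, with inverses taken on the span of the inputs. Then $W^\top x_i=(G^{1/2}W)^\top G^{-1/2}x_i$ and $\sum_i\|G^{-1/2}x_i\|^2=\sigma$. H\"older's inequality with the exponents $p/2$ and $p^*/(2-p^*)$ gives
\[
\|G^{1/2}W\|_{S_2}^2=\tr(GWW^\top)\le\Lambda^2\sigma^{2/p^*-1}.
\]
Apply the deterministic inequality \eqref{eq:frob} to the features $G^{-1/2}x_i$. It yields $\Rad_S(F)\le CL\Xi\Lambda\sigma^{1/p^*}/n$, and $\sigma^{1/p^*}=\|X\|_{S_{p^*}}$.
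\end{proof}

\section{Conclusion}

A logarithmic dependency on the number of classes does not require a worst-case sample. It suffices to control one score per input under variance-preserving thinning. Up to logarithms, this condition is also necessary for a square-root rate over subsamples.

We leave three questions open. The first is whether the factor $(\log\log c)^{3/2}$ is needed for regularizers that are not $K$-convex. The second is to find the correct logarithmic powers in Theorems \ref{thm:char} and \ref{thm:norm}, which we have not optimized. The third is to determine when $\Th_S(H)$ can be approximated efficiently, so that it could be used for model selection.

\begin{thebibliography}{99}\small
\bibitem{AZ} Z.~Allen-Zhu. How to make the gradients small stochastically. \emph{NeurIPS}, 2018.
\bibitem{AMST} S.~Artstein, V.~Milman, S.~Szarek and N.~Tomczak-Jaegermann. On convexified packing and entropy duality. \emph{Geom. Funct. Anal.} 14:1134--1141, 2004.
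\bibitem{AK} I.~Attias and A.~Kontorovich. Fat-shattering dimension of $k$-fold aggregations. arXiv:2110.04763.
\bibitem{BFT} P.~Bartlett, D.~Foster and M.~Telgarsky. Spectrally-normalized margin bounds for neural networks. \emph{NIPS}, 2017.
\bibitem{BPST} J.~Bourgain, A.~Pajor, S.~Szarek and N.~Tomczak-Jaegermann. On the duality problem for entropy numbers of operators. \emph{Lecture Notes in Math.} 1376:50--63, 1989.
\bibitem{CGKK} A.~Chen, C.~Gentile, H.~Kaplan and T.~Koren. Supervised learning with hidden correspondences. arXiv:2612.02241.
\bibitem{CKMY} C.~Cortes, V.~Kuznetsov, M.~Mohri and S.~Yang. Structured prediction theory based on factor graph complexity. \emph{NIPS}, 2016.
\bibitem{FR} D.~Foster and A.~Rakhlin. $\ell_\infty$ vector contraction for Rademacher complexity. arXiv:1911.06468.
\bibitem{HW} D.~Haussler and E.~Welzl. $\varepsilon$-nets and simplex range queries. \emph{Discrete Comput. Geom.} 2, 1987.
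\bibitem{KP} V.~Koltchinskii and D.~Panchenko. Empirical margin distributions and bounding the generalization error of combined classifiers. \emph{Ann. Statist.} 30, 2002.
\bibitem{LT} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{LDBK} Y.~Lei, \"U.~Dogan, A.~Binder and M.~Kloft. Multi-class SVMs: from tighter data-dependent generalization bounds to novel algorithms. \emph{NIPS}, 2015.
\bibitem{LDZK} Y.~Lei, \"U.~Dogan, D.-X.~Zhou and M.~Kloft. Data-dependent generalization bounds for multi-class classification. arXiv:1706.09814.
\bibitem{Maurer} A.~Maurer. A vector-contraction inequality for Rademacher complexities. \emph{ALT}, 2016.
\bibitem{Milman} E.~Milman. A remark on two duality relations. arXiv:math/0603461.
\bibitem{MRT} M.~Mohri, A.~Rostamizadeh and A.~Talwalkar. \emph{Foundations of Machine Learning}. MIT Press, 2012.
\bibitem{MS} S.~Montgomery-Smith. The distribution of Rademacher sums. \emph{Proc. Amer. Math. Soc.} 109, 1990.
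\bibitem{OAI} OpenAI. Counterexamples to the duality conjecture for metric entropy. Preprint, github.com/openai/math, 2026.
\bibitem{Pietsch} A.~Pietsch. Absolut $p$-summierende Abbildungen in normierten R\"aumen. \emph{Studia Math.} 28, 1967.
\bibitem{Pisier} G.~Pisier. Remarques sur un r\'esultat non publi\'e de B.~Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, 1980--1981.
\bibitem{RT} P.~Raghavendra and N.~Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. \emph{SODA}, 2012.
\bibitem{RK} H.~Reeve and A.~Kab\'an. Optimistic bounds for multi-output prediction. arXiv:2002.09769.
\bibitem{RV} M.~Rudelson and R.~Vershynin. Combinatorics of random processes and sections of convex bodies. \emph{Ann. of Math.} 164, 2006.
\bibitem{Zhang} T.~Zhang. Covering number bounds of certain regularized linear function classes. \emph{J. Mach. Learn. Res.} 2, 2002.
\end{thebibliography}
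\end{document}
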